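# Alternating Preconditioned Gradient Descent Is Exactly Solvable at the Edge of Its Step-Size Range

Claude

*Autonomous unpublished manuscript*

## Abstract

On the population loss of matrix sensing, alternating preconditioned gradient descent (APGD) descends for every step size in $(0,2)$. We ask what it does at the endpoint. Ordinary gradient descent becomes chaotic near its critical step size, but undamped APGD becomes integrable. At step size 2 it conserves every singular value of $zX_\star-LR^\top$, for every complex $z$ of real part 1. For a generic target of rank $r_\star$ and any estimated rank $r$, almost every run is quasi-periodic on tori of dimension $rr_\star$. We also solve the iteration in closed form for the step sizes $2-1/(c+k+1)$, with no alignment or balance condition on the initialization. As a result, $t$ iterations at step size 2 can be evaluated exactly in parallel time polylogarithmic in $t$. Apart from alternating least squares, every other constant choice of step size and damping needs parallel time at least $t$.

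## 1 Introduction

Matrix sensing seeks a matrix $X_\star\in\mathbb R^{n_1\times n_2}$ of rank $r_\star$ from measurements $y=\mathcal A(X_\star)$. Factored methods choose a rank $r$, often larger than $r_\star$, and minimize

$$f(L,R)=\tfrac12\|\mathcal A(LR^\top)-y\|_2^2,\qquad L\in\mathbb R^{n_1\times r},\ R\in\mathbb R^{n_2\times r}.\tag{1}$$

The paper *Efficient Over-parameterized Matrix Sensing via Alternating Preconditioned Gradient Descent*, which we call the source paper, treats (1) with Algorithm 1. Its descent lemma permits every step size below $2/(1+\delta_{2r})$, where $\delta_{2r}$ is the restricted isometry constant. Its analysis starts from the population problem $\mathcal A^*\mathcal A=I$, where the range is $(0,2)$. Even in that problem, convergence bounds leave three matters unexplained.

- **The endpoint.** The critical step size of gradient descent depends on the iterate. That of undamped APGD is 2 everywhere, yet the motion at this value has not been described.
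- **The trajectory.** Step size 1 gives alternating least squares (ALS), which reduces to subspace iteration. At other step sizes the update nests noncommuting matrix inverses, and no formula is available.
- **Sequential cost.** Repeated squaring lets one skip ahead in ALS. It is unclear whether any other parameters allow this.

These lead to our question: **What does APGD do at the end of its step-size range, and for which parameters can it be solved exactly?**

### 1.1 Our contribution

---

**Algorithm 1** APGD, with one step size per half-step

**Input:** $L_0,R_0$, step sizes $\eta_0,\eta_1,\dots$, damping $\alpha\ge0$

1. **for** $t=0,1,\dots$ **do**
2. $\quad L_{t+1}=L_t-\eta_{2t}\nabla_Lf(L_t,R_t)(R_t^\top R_t+\alpha I)^{-1}$
3. $\quad R_{t+1}=R_t-\eta_{2t+1}\nabla_Rf(L_{t+1},R_t)(L_{t+1}^\top L_{t+1}+\alpha I)^{-1}$

---

**Theorem 1.** *(Informal) On the population problem, with constant step size $\eta\in(0,2]$, the algebraic degree of the iterates grows exponentially unless $\alpha=0$ and $\eta\in\{1,2\}$. At $\alpha=0$, $\eta=2$ it grows at most quadratically, and APGD is a completely integrable system.*

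The results fall into three groups.

- We give a closed form for APGD under a family of step sizes increasing to 2. It consists of a linear recursion followed by linear least squares, and step size 2 is a limiting case (Theorem 2).
- We determine all constant parameters for which APGD can be evaluated exactly in polylogarithmic parallel time. The same bounds exclude chaos at step size 2 for every target (Theorem 3, Corollary 1).
- We describe the motion at step size 2. The loss never decreases, yet the time average has exactly the singular vectors of $X_\star$. Singular values below the initialization scale remain almost invisible for all time (Theorems 4 and 5).

Table 1: Results on the dynamics of matrix factorization.

| work | method | initialization | step size | conclusion |
|---|---|---|---|---|
| Saxe et al. (2014), Braun et al. (2022) | gradient flow | aligned or balanced | infinitesimal | closed form |
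| Liang & Montúfar (2025) | gradient descent | general | near critical | chaos |
| Szlam et al. (2017) | ALS | random | $1$ | subspace iteration |
| Oseledets et al. (2021) | over-relaxed ALS | local | $(0,2)$ | linear convergence |
| this paper | APGD | any admissible | $2-\frac1{c+k+1}$, and $2$ as a limit | closed form |
| this paper | APGD | almost every | $2$ | invariant tori |

## 2 Related work

**Step sizes.** Jia et al. (2023) analyze undamped APGD for matrix factorization, and Liu et al. (2025) treat noisy sensing. Both use step sizes at most 1. On the population problem undamped APGD is over-relaxed ALS, whose local convergence on $(0,2)$ is due to Oseledets et al. (2021). That a step of size 2 preserves the loss is familiar from Monte Carlo over-relaxation (Adler, 1981). For gradient descent with large steps, Chen & Bruna (2023) find period-two orbits, and Liang & Montúfar (2025) establish chaos.

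**Integrable maps.** Our normal form (6) for step size 2 is McMillan's (1971) map when $r=r_\star=1$, and a discrete Garnier system (Suris, 1994a) when $r=1$. Suris (1994b) constructs integrable matrix maps of this type, and Moser & Veselov (1991) develop the refactorization method behind such maps. Integrability of the abstract map (6) belongs to that line of work, although we prove what we need directly. To our knowledge, its identification with APGD, the singular-value form of the conservation laws, the closed form (5) and the consequences for the algorithm are new.

**Determinants and degrees.** For $r=r_\star=1$, our varying step sizes lead to the discrete Painlevé II equation (Periwal & Shevitz, 1990). Lemma 1 is modeled on the isomonodromy transformations of Borodin (2004), and determinant formulas for iterated transformations of this kind go back to Jimbo & Miwa (1981). The elimination in Appendix A is the standard one for Cauchy-like matrices (Gohberg et al., 1995). The lower bounds use singularity confinement (Grammaticos et al., 1991), Halburd's (2017) way of counting degrees, and Kung's (1976) relation between degree and parallel time.

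## 3 Main results

### 3.1 Preliminaries

**Notations.** Let $X_\star=U\Sigma V^\top$ be the thin SVD, with singular values $\sigma_1\ge\dots\ge\sigma_{r_\star}>0$ and singular vectors $u_i,v_i$. We write $Z^\dagger$ for the pseudoinverse, $\Pi_Z$ for the orthogonal projector onto the range of $Z$, and $\|\cdot\|$ for the spectral norm. The rank $r\ge1$ is arbitrary.

**Assumption 1.** *(Population problem) Throughout, $f(L,R)=\frac12\|LR^\top-X_\star\|_F^2$. Unless stated otherwise, $\alpha=0$.*

Set $Z_{2t-1}=L_t$, $Z_{2t}=R_t$ and $H_k=Z_k^\top Z_k$. Let $Y_k=X_\star$ for even $k$ and $Y_k=X_\star^\top$ for odd $k$. Algorithm 1 becomes

$$Z_{k+1}=(1-\eta_k)Z_{k-1}+\eta_kY_kZ_kH_k^{-1}.\tag{2}$$

A run is *admissible* if the matrices $H_k$ that it uses are invertible.

**Assumption 2.** *(Initialization) The corner block $B=(I-UU^\top)L_0R_0^\top(I-VV^\top)$ has rank $r$.*

This holds almost surely for Gaussian initialization when $\min\{n_1,n_2\}\ge r+r_\star$. It guarantees admissibility if all $\eta_k\ne1$, because (2) only rescales $(I-UU^\top)L$ and $(I-VV^\top)R$. We denote the nonzero singular values of $B$ by $\nu_1,\dots,\nu_r$, and the set of rank-$r$ matrices with corner block $B$ by $\mathcal M_B$.

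**Definition 3.1.** *(Harmonic schedule) For $c\ge0$, take $\eta_k=2-\dfrac1{c+k+1}$.*

The *degree* of a rational function is the larger of the total degrees of its numerator and denominator in lowest terms. A *circuit* uses real constants and binary gates $+,-,\times,\div$. Its depth measures parallel time.

### 3.2 Main theorems

Let $X_0=L_0R_0^\top$. Starting from $W_0=R_0$, run the linear recursion

$$W_{j+1}=\begin{cases}\left(X_\star-\frac{c}{2c+j+1}X_0\right)W_j,&j\text{ even},\\[4pt] \left(X_\star+\frac{c}{j+1}X_0\right)^\top W_j,&j\text{ odd}.\end{cases}\tag{3}$$

For $i\equiv j\pmod 2$ put $G_{ij}=W_i^\top W_j/(2c+i+j+1)$. Let $J_k=\{0\le j<k: j\equiv k \pmod 2\}$, let $G^{(k)}$ be the block matrix $(G_{ij})_{i,j\in J_k}$, and define

$$S_k=W_k-\sum_{i,j\in J_k}W_i\,[(G^{(k)})^{-1}]_{ij}\,G_{jk}.\tag{4}$$

Equivalently, fit $s^{c+k}W_k$ by $\sum_{j\in J_k}s^{c+j}W_jC_j$ in $L^2[0,1]$, and evaluate the residual at $s=1$.

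**Theorem 2.** *(Closed form) Use a harmonic schedule, and suppose $Z_0,\dots,Z_k$ have full column rank. Then $S_k$ and $S_{k+1}$ are well defined, and*

$$Z_{k+1}Z_k^\top=\eta_k\,S_{k+1}S_k^\dagger.\tag{5}$$

*An admissible run with step size 2 is the limit of (5) as $c\to\infty$.*

**Theorem 3.** *(Solvable parameters) For $t\ge1$ and unit vectors $u,v$, regard $u^\top L_tR_t^\top v$ as a rational function of $(L_0,R_0)$.*

*(a) Let $\alpha=0$, with step size 2 or a harmonic schedule. The degree is $O(r^2t^2)$, with an absolute constant. On admissible runs, the function is computed by a circuit of polynomial size and depth $O(\log^2((n_1+n_2)t))$.*

*(b) Let $\min\{n_1,n_2\}\ge r+r_\star$. Take a constant $\eta\in(0,2]$ and $\alpha\ge0$ with $(\eta,\alpha)\notin\{(1,0),(2,0)\}$. For suitable $u,v$, the degree is at least $2^t$, and every circuit for the function has depth at least $t$.*

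**Corollary 1.** *(No chaos) In the setting of Theorem 3(a), consider admissible initializations with $\|L_0R_0^\top-X_\star\|\le M$.*

*(a) Along any segment of them, $u^\top L_tR_t^\top v$ has total variation $O(Mr^2t^2)$.*

*(b) Fix $\epsilon>0$. Suppose that in a family of such runs, any two differ by more than $\epsilon$ in some entry of $L_tR_t^\top$ at some $t\le T$. Then the family has $O(T^{3r(n_1+n_2)})$ members as $T\to\infty$. In particular, its exponential growth rate (entropy) is zero.*

**Theorem 4.** *(Motion at step size 2) Let $\eta_k\equiv2$.*

*(a) On every admissible run, for every $z\in\mathbb C$ with $\operatorname{Re}z=1$, the singular values of $zX_\star-L_tR_t^\top$ are independent of $t$.*

*Now suppose Assumption 2 holds, the $\sigma_i$ are distinct, and the $\nu_j$ are distinct. Put $d=rr_\star$.*

*(b) For almost every starting point in $\mathcal M_B\cong\mathbb R^{2d}$, there are $m\ge1$, $\theta\in\mathbb T^d$ and smooth embeddings $\Xi_0,\dots,\Xi_{m-1}:\mathbb T^d\to\mathcal M_B$ such that*

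$$L_{mt+l}R_{mt+l}^\top=\Xi_l(t\theta)\qquad(t\ge0,\ 0\le l<m).$$

*(c) For almost every starting point there are $w_i\in(0,1)$ such that*

$$\frac1{2T}\sum_{t<T}(L_t+L_{t+1})R_t^\top\longrightarrow\sum_{i=1}^{r_\star}w_i\sigma_iu_iv_i^\top.$$

*(d) Exactly $d$ of the laws in (a) are functionally independent on $\mathcal M_B$. For almost every $(\nu_1,\dots,\nu_r)$, every real-analytic conserved quantity on $\mathcal M_B$ is functionally dependent on them.*

**Theorem 5.** *(The initialization scale is a spectral cutoff) Let $\eta_k\equiv2$, and give $L_0,R_0$ independent $\mathcal N(0,\nu/n_1)$ and $\mathcal N(0,\nu/n_2)$ entries. Fix $r,\nu,\Sigma$ and let $n=\min\{n_1,n_2\}\to\infty$.*

*(a) If $\sigma_i<\nu$, then $\sup_{t\ge0}\left(\|\Pi_{L_t}u_i\|^2+\|\Pi_{R_t}v_i\|^2\right)=O_{\mathbb P}(1/n)$.*

*(b) If $\sigma_1>\nu$, then $\limsup_{t}\max\{\|\Pi_{L_t}U\|^2,\|\Pi_{R_t}V\|^2\}\ge1-\nu/\sigma_1-o_{\mathbb P}(1)$. Thus the threshold in (a) cannot be raised.*

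**Remark 3.1.** *(Inside the range)* For $\eta_k\in[0,2]$, the new product is a convex combination of the old product and its image under a half-step of size 2. Theorem 4(a) is proved for each half-step. Hence every unitarily invariant norm of $zX_\star-LR^\top$, with $\operatorname{Re}z=1$, is nonincreasing under every such schedule.

**Remark 3.2.** *(Damping is friction)* At step size 2 with $\alpha>0$, expanding the quadratic loss gives $f(L_t,R_t)-f(L_{t+1},R_t)=\frac\alpha2\|L_{t+1}-L_t\|_F^2$. Adding the weight decay $\frac\alpha2(\|L\|_F^2+\|R\|_F^2)$ restores solvability. The resulting iteration is undamped APGD with $\sqrt\alpha I$ appended to both initial factors and $X_\star$ padded by zeros.

**Remark 3.3.** *(Scope)* We do not treat non-isometric sensing operators. Theorem 3 concerns exact arithmetic: it neither asserts that (4) is numerically stable nor excludes fast approximation of a convergent run.

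## 4 Proof sketch

Complete proofs are in the appendices.

### 4.1 Solving the iteration

After one half-step, a harmonic run is again a harmonic run. Its target is $X_\star^\top$, its initial pair is $(R_0,L_1)$, and its parameter is $c+1$. Mark its quantities by primes, so that $Z_k'=Z_{k+1}$.

**Lemma 1.** *Let $\Gamma=H_0/\eta_0$ and $D_j=I-\frac{2c+1}{2c+j+1}\Pi_{R_0}$. For $j\ge1$, the matrix $W_{j-1}'\Gamma$ equals $W_j$ if $j$ is odd and $D_jW_j$ if $j$ is even.*

Replacing $W_j$ by $D_jW_j$ is exactly one step of block Gaussian elimination in (4). So APGD performs this elimination, one pivot per half-step. This gives Theorem 2, and Cramer's rule gives Theorem 3(a). For the other parameters we follow the poles created by the preconditioner at complex initializations. They survive long enough to force exponential degree growth.

### 4.2 Dynamics at step size two

Take a thin SVD $B=\hat UN\hat V^\top$, with $N=\operatorname{diag}(\nu_j)$. Undamped APGD commutes with $(L,R)\mapsto(LK,RK^{-\top})$ for invertible $K$. So we may assume that, in the bases $[U,\hat U]$ and $[V,\hat V]$,

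$$L_0=\begin{pmatrix}P\\N^{1/2}\end{pmatrix},\qquad R_0=\begin{pmatrix}Q\\N^{1/2}\end{pmatrix},\qquad X_\star=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix}.$$

The blocks $P,Q\in\mathbb R^{r_\star\times r}$ are global coordinates on $\mathcal M_B$. One iteration negates both lower blocks. Negating both factors, which preserves their product, we obtain the map $\Psi:(P,Q)\mapsto(P^+,Q^+)$ with

$$P^+=P-\Sigma\nabla\phi(Q),\qquad Q^+=Q+\Sigma\nabla\phi(P^+),\qquad \phi(Q)=\log\det(Q^\top Q+N).\tag{6}$$

The Hessian of $\phi$ is symmetric, so both shears preserve $\omega=\sum_{ij}\sigma_i^{-1}dP_{ij}\wedge dQ_{ij}$, and hence volume. The loss is proper on $\mathcal M_B$, because $PN^{1/2}$ and $N^{1/2}Q^\top$ are blocks of $LR^\top-X_\star$.

For $\operatorname{Re}z=1$ and integers $m\ge1$, put $A_z=X-zX_\star$ and $F_{m,z}(X)=\operatorname{tr}(A_z^*A_z)^m$.

**Lemma 2.** *The functions $F_{m,z}$ Poisson commute with respect to $\omega$.*

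**Lemma 3.** *Suppose the $\sigma_i$ are distinct and the $\nu_j$ are distinct. Near $P=Q=0$ there are $d$ analytic functions of the $F_{m,z}$ of the form*

$$I_{ij}=h_{ij}+O(\|(P,Q)\|^3),\qquad h_{ij}=\nu_j(P_{ij}^2+Q_{ij}^2)-2\sigma_iP_{ij}Q_{ij}.$$

These lemmas supply $d$ independent commuting integrals in dimension $2d$, which is what the Liouville–Arnold theorem requires.

## 5 Conclusion

At the end of its step-size range, undamped APGD on the population loss is an integrable system. Harmonic schedules extend this solvability into the interior of the range, while no constant choice other than ALS does. We have not proved that typical runs are dense in their tori, and we have not computed the weights $w_i$ in Theorem 4(c).

**Appendix A proves the closed form, Appendix B the degree bounds, Appendix C integrability, and Appendix D the spectral cutoff. We abbreviate $Y=X_\star$.**

## A Proof of the closed form

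### A.1 Proof of Lemma 1

Let $X=L_0R_0^\top$, $X_+=L_1R_0^\top$ and $\Pi=\Pi_{R_0}$. Since $\eta_0=(2c+1)/(c+1)$, equation (2) gives

$$cX+(c+1)X_+=(2c+1)Y\Pi,\qquad X\Pi=X,\qquad X_+\Pi=X_+.$$

Right multiplication by $D_j$ scales $X$ and $X_+$ by $j/(2c+j+1)$. Therefore

$$\Big(Y+\frac cjX\Big)D_j=Y-\frac{c+1}{2c+j+1}X_+,\qquad \Big(Y+\frac{c+1}jX_+\Big)D_j=Y-\frac{c}{2c+j+1}X.\tag{7}$$

The primed run has initial product $X_+^\top$. For even $j\ge2$, its recursion (3) reads

$$W'_{j-1}=\Big(Y-\frac{c+1}{2c+j+1}X_+\Big)^\top W'_{j-2},\qquad W'_j=\Big(Y+\frac{c+1}jX_+\Big)W'_{j-1}.$$

Equation (2) gives $W_0'\Gamma=L_1H_0/\eta_0=W_1$. Suppose $W'_{j-2}\Gamma=W_{j-1}$ for an even $j$. The transpose of the first identity in (7) gives $W'_{j-1}\Gamma=D_jW_j$. The second identity then gives $W'_j\Gamma=W_{j+1}$. ∎

### A.2 Proof of Theorem 2

Let $\Gamma_0=I$ and $\Gamma_{k+1}=H_k\Gamma_k/\eta_k$. We prove the following by induction on $k$, for all targets and all $c$ at once. If $Z_0,\dots,Z_{k-1}$ have full column rank, then

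$$S_k=Z_k\Gamma_k,\qquad \det G^{(k)}=\prod_{j\in J_k}\det\frac{S_j^\top S_j}{2c+2j+1}>0.\tag{8}$$

The case $k=0$ is trivial. In general, $S_k$ is the Schur complement of $G^{(k)}$ in

$$\begin{pmatrix}G^{(k)}&(G_{ik})_{i\in J_k}\\(W_j)_{j\in J_k}&W_k\end{pmatrix}.\tag{9}$$

If $k\ge2$ is even, first eliminate the pivot $G_{00}=H_0/b$, where $b=2c+1$. Since

$$D_iD_j=I-\frac{b(b+i+j)}{(b+i)(b+j)}\Pi,$$

the remaining blocks become

$$G_{ij}-G_{i0}G_{00}^{-1}G_{0j}=\frac{(D_iW_i)^\top(D_jW_j)}{b+i+j},\qquad W_j-W_0G_{00}^{-1}G_{0j}=D_jW_j.$$

If $k$ is odd, eliminate nothing.

Note that $b+i+j=2(c+1)+(i-1)+(j-1)+1$. In both cases, Lemma 1 therefore identifies the remaining blocks as $\Gamma^\top G'_{i-1,j-1}\Gamma$ and $W'_{j-1}\Gamma$. Up to the factors $\Gamma$, this is (9) for the primed run at index $k-1$. By induction, $G^{(k)}$ is invertible and $S_k=S'_{k-1}\Gamma=Z_k\Gamma_k$. The determinant formula follows from the primed one and $S_j=S'_{j-1}\Gamma$, with the extra factor $\det G_{00}$ when $k$ is even. This proves (8).

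Finally, $S_{k+1}=Z_{k+1}H_k\Gamma_k/\eta_k$ and $S_k^\dagger=\Gamma_k^{-1}H_k^{-1}Z_k^\top$, which gives (5). Finitely many admissible steps depend continuously on the step sizes, which gives the limit $c\to\infty$. ∎

## B Proof of the degree bounds

### B.1 Proof of Theorem 3(a)

Take $k=2t-1$. The entries of $W_j$ have degree at most $2j+1$ in $(L_0,R_0)$. Put $\Delta_k=\det G^{(k)}$ and $\hat S_k=\Delta_kS_k$. Then $\Delta_k$ and the entries of $\hat S_k$ are minors of (9), so they have degree $O(rk^2)$. By (5),

$$R_tL_t^\top=\frac{\eta_k\Delta_k\,\hat S_{k+1}\operatorname{adj}(\hat S_k^\top\hat S_k)\hat S_k^\top}{\Delta_{k+1}\det(\hat S_k^\top\hat S_k)}.\tag{10}$$

The numerator and denominator have degree $O(r^2k^2)$.

The products in (3) can be evaluated in a balanced binary tree. An $s\times s$ determinant has a division-free circuit of polynomial size and depth $O(\log^2s)$ (Berkowitz, 1984). This proves the claim for harmonic schedules.

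For step size 2, clear from (10) the denominators that depend on $c$. They are products of polynomially many linear factors. We obtain $u^\top L_tR_t^\top v=\mathcal N(c)/\mathcal D(c)$, where $\mathcal N,\mathcal D$ are polynomials in $(c,L_0,R_0)$ whose degree in $c$ is polynomial in $r$ and $t$.

Fix an initialization that is admissible at step size 2. By (8), each $S_j$ with $j\le k$ tends to a full-rank limit as $c\to\infty$. The determinant formula in (8) then shows that $\mathcal D(c)/c^m$ has a nonzero limit, for an exponent $m$ independent of the initialization. Since $\mathcal N/\mathcal D$ converges, its limit is the ratio $\mathcal N_m/\mathcal D_m$ of the coefficients of $c^m$, and $\mathcal D_m\neq0$.

These coefficients have degree $O(r^2t^2)$ in $(L_0,R_0)$. By interpolation, they are fixed linear combinations of polynomially many values of $\mathcal N$ and $\mathcal D$, which can be computed in parallel. ∎

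### B.2 Proof of Corollary 1

A half-step multiplies $LR^\top-Y$, on one side, by the contraction $I-\eta_k\Pi_{Z_k}$. Hence $u^\top L_tR_t^\top v$ stays in an interval of length $2M$. A nonconstant univariate rational function of degree $D$ takes each value at most $D$ times. Its variation is thus at most $2MD$, which proves (a).

For (b), place a grid of mesh $\epsilon$ in the range of each entry. The positions of all entries relative to the grid, up to time $T$, are determined by the signs of $O(T)$ polynomials of degree $O(T^2)$. For fixed $p$, any $s$ polynomials of degree $D$ in $p$ variables realize $O((sD)^p)$ sign patterns (Pollack & Roy, 1993). Distinct members of the family have distinct patterns. Take $p=r(n_1+n_2)$. ∎

### B.3 Proof of Theorem 3(b)

The degree of the output of a gate is at most the sum of the degrees of its inputs. So the depth is at least $\log_2$ of the degree. Restriction to a line of admissible initializations cannot raise the degree, so it suffices to exhibit a suitable line. Let $\hat U,\hat V$ have $r$ orthonormal columns, orthogonal to $U,V$ respectively.

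**Case $\alpha>0$.** Take $L_0=\hat U$ and $R_0=\xi\hat V$. Then $Z_k$ is $z_k\hat U$ or $z_k\hat V$, where $z_{-1}=1$, $z_0=\xi$ and

$$z_{k+1}=z_{k-1}\psi(z_k),\qquad \psi(z)=\frac{\alpha+(1-\eta)z^2}{\alpha+z^2}.$$

We claim that $z_{k-1}=0$ and $z_k^2=-\alpha$ never hold together at a point $\xi\in\mathbb C$. Let $j$ be the first index at which $z_j(\xi)\in\{0,\infty\}$.

- If $z_j=0$, then either $j=0$ or $\psi(z_{j-1})=0$. In both cases $z_{j-1}^2\ne-\alpha$. From then on the values alternate between $0$ and $z_{j-1}$.
- If $z_j=\infty$, then $z_{j-1}^2=-\alpha$. Inductively, $z_{j+2l-1}=(1-\eta)^lz_{j-1}$ and $z_{j+2l}=\infty$, because the numerator of $\psi(z_{j+2l-1})$ is $\alpha(1-(1-\eta)^{2l+1})\ne0$. Any zero is thus followed by a pole.

This proves the claim. The equation $z_k^2=-\alpha$ has $2\deg z_k$ solutions with multiplicity, all finite because $z_k$ has real coefficients. By the claim, each is a pole of at least the same order of both $z_{k+1}$ and $z_kz_{k+1}$. Hence $\deg z_k\ge2^k$ and $\deg(z_{2t-1}z_{2t})\ge4^t$. Take $u=\hat Ue_1$ and $v=\hat Ve_1$.

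**Case $\alpha=0$, $\eta\notin\{1,2\}$.** Take $L_0=\hat U$ and $R_0=\hat V+\xi v_1e_1^\top$. Then $Z_k$ is $\rho_k(\hat U+x_ku_1e_1^\top)$ or $\rho_k(\hat V+x_kv_1e_1^\top)$, where $\rho_{-1}=\rho_0=1$ and $\rho_{k+1}=(1-\eta)\rho_{k-1}$. Put $\lambda=1/(1-\eta)$, so that $|\lambda|>1$. Equation (2) gives $x_{-1}=0$, $x_0=\xi$ and

$$x_{k+1}=x_{k-1}+a_k\Big(\frac1{x_k-\mathrm i}+\frac1{x_k+\mathrm i}\Big),\qquad a_k=\tfrac12\eta\sigma_1\lambda^{k+1}.\tag{11}$$

For $u=\hat Ue_1$ and $v=v_1$ we have $u^\top L_tR_t^\top v=(1-\eta)^{2t}x_{2t}$. It remains to bound $d_k=\deg x_k$ from below.

*Local analysis.* Say that a *chain* starts at index $j\ge0$ and at the point $\xi_0\in\mathbb C$ if $x_j(\xi_0)=\iota\in\{\pm\mathrm i\}$ and $x_{j-1}(\xi_0)$ is finite. Its multiplicity $\mu$ is the order of the zero of $x_j-\iota$. Put $y_l=x_{j+l}-\iota$ for even $l$ and $y_l=x_{j+l}$ for odd $l$. Let

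$$s_l=a_j+2a_{j+1}+a_{j+2}+2a_{j+3}+\cdots\qquad(l+1\text{ terms}).$$

As long as $s_0,\dots,s_{l-1}\ne0$, the function $y_l$ has a zero of order $\mu$ for even $l$ and a pole of order $\mu$ for odd $l$, and near $\xi_0$

$$y_ly_{l+1}=s_l+O(y_0).\tag{12}$$

This follows by induction from $y_{-1}y_0=O(y_0)$. Indeed, multiplying (11) by $y_l$ shows that $y_ly_{l+1}-y_{l-1}y_l$ is $a_{j+l}+O(y_0)$ for even $l$ and $2a_{j+l}+O(y_0)$ for odd $l$.

For odd $l$ we have $s_l=a_j(1+2\lambda)(1+\lambda^2+\dots+\lambda^{l-1})\ne0$. Also $s_0\ne0$ and $s_2=a_j(1+\lambda)^2\ne0$; this is where $\eta\neq2$ is used. So the first vanishing index is $2J$ for some $J\in\{2,3,\dots,\infty\}$, and $J$ is the same for all chains. If $J$ is finite, (12) shows that $x_{j+2J+1}(\xi_0)$ is finite.

A chain therefore takes the value $\iota$ at the indices $j,j+2,\dots,j+2J$, with poles in between. By induction along (11), every pole and every value $\pm\mathrm i$ at a finite point lies in exactly one chain.

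*Counting.* Let $b_j$ be the total multiplicity of the chains starting at index $j$. Thus $b_0=2$, and $b_j=0$ for $j<0$. Since $x_k$ has real coefficients, $x_k(\infty)\neq\pm\mathrm i$. Counting the solutions of $x_k=\pm\mathrm i$, and then the finite poles, gives

$$2d_k=\sum_{l=0}^Jb_{k-2l},\qquad d_k\ge\sum_{l=1}^Jb_{k-2l+1}.$$

Hence $b_k\ge\sum_{l=1}^J(2b_{k-2l+1}-b_{k-2l})$. By induction $b_k$ is nondecreasing, and since $J\ge2$ we get $b_k\ge b_{k-1}+b_{k-3}$. Moreover $b_2\ge b_1\ge4$. As $2^{-1/2}+2^{-3/2}>1$, it follows that $b_k\ge2^{1+k/2}$. Therefore $d_{2t}\ge b_{2t}/2\ge2^t$. ∎

## C Proof of integrability

### C.1 Proof of Theorem 4(a)

Let $\Pi=\Pi_R$. Updating $L$ replaces $X=X\Pi$ by $X_+=2Y\Pi-X$. Since $2-z=\bar z$,

$$X_+-zY=(X-\bar zY)\Big(-\Pi+\frac z{\bar z}(I-\Pi)\Big).$$

The first factor on the right is the complex conjugate of $X-zY$, and the second is unitary. So the singular values are unchanged. The update of $R$ is the transposed statement. ∎

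### C.2 Proof of Lemma 2

Suppose $dF=\operatorname{tr}(M\,dX)$ and $dF'=\operatorname{tr}(M'dX)$. The bracket associated with $\omega$ is

$$\{F,F'\}=\langle\nabla_PF,\Sigma\nabla_QF'\rangle-\langle\nabla_PF',\Sigma\nabla_QF\rangle=\operatorname{tr}(MYM'X-M'YMX).$$

Call the last expression $\beta(M,M')$ and extend it complex-bilinearly. It is unchanged if $X$ is replaced by $A_z$.

Let $z\ne w$ have real part 1. Take singular triples $(a,u,v)$ of $A_z$ and $(b,p,q)$ of $A_w$, so that

$$A_zv=au,\qquad u^*A_z=av^*,\qquad A_wq=bp,\qquad p^*A_w=bq^*.$$

Since $(w-z)Y=A_z-A_w$,

$$(w-z)\,\beta(vu^*,qp^*)=(p^*A_wv)(u^*A_zq)-(u^*A_wq)(p^*A_zv)=ab\left(|q^*v|^2-|p^*u|^2\right).$$

The right side is real and $w-z$ is purely imaginary. So $\beta(vu^*,qp^*)$ is purely imaginary.

For $F_{m,z}$ we have $M=m\sum a^{2m-1}(vu^*+\overline{vu^*})$, summed over an SVD of $A_z$. The conjugate terms come from singular triples of $A_{\bar z}$. Thus for $w\notin\{z,\bar z\}$, the bracket $\{F_{m,z},F_{m',w}\}$ is a real combination of purely imaginary numbers. It is also real, so it vanishes. The remaining values of $w$ follow by continuity. ∎

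### C.3 Proof of Lemma 3

In our coordinates,

$$A_z=\begin{pmatrix}PQ^\top-z\Sigma&PN^{1/2}\\N^{1/2}Q^\top&N\end{pmatrix}.$$

Choose $z$ with $|z|\sigma_i\ne\nu_j$ for all $i,j$. Near the origin, all eigenvalues of $A_z^*A_z$ are then simple, so they are analytic functions of the power sums $F_{m,z}$. By second-order perturbation theory, the eigenvalue near $\nu_j^2$ is, up to cubic terms,

$$\nu_j^2+\sum_i\Big(\nu_jP_{ij}^2+\frac{\nu_j|\nu_jQ_{ij}-\bar z\sigma_iP_{ij}|^2}{\nu_j^2-|z|^2\sigma_i^2}\Big)=\nu_j^2+\sum_i\frac{\nu_j^2\,h_{ij}}{\nu_j^2-|z|^2\sigma_i^2}.$$

Take $r_\star$ such values $z_l$ with distinct moduli. For each $j$, the matrix $[1/(\nu_j^2-|z_l|^2\sigma_i^2)]_{l,i}$ is a row-scaled Cauchy matrix and is therefore invertible. Suitable affine combinations of the eigenvalues give the $I_{ij}$. ∎

### C.4 Proof of Theorem 4(b)–(d)

**Independence.** The $h_{ij}$ are nonzero quadratic forms in disjoint variables, so $\bigwedge dh_{ij}\not\equiv0$. This is the lowest-order term of $\bigwedge dI_{ij}$. Hence the differentials of the polynomials $F_{m,z}$ generically span at least $d$ dimensions. By Lemma 2 their span is isotropic, so it has at most $d$ dimensions. Choose generically independent $F_1,\dots,F_d$ among them, with $F_1=F_{1,1}=2f$.

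**Part (b).** The polynomial map $F=(F_1,\dots,F_d)$ is proper and is a submersion almost everywhere. By Sard's theorem, almost every point lies on a compact regular level set.

We use the Liouville–Arnold theorem (Arnold, 1989, §49): on a compact regular level set of $d$ commuting functions in dimension $2d$, each component is a $d$-torus, on which their Hamiltonian flows act transitively by translations.

As in Veselov (1991), $\Psi$ commutes with these flows, because it preserves $\omega$ and $F$. There are finitely many components, so some power $\Psi^m$ preserves the initial one. A map of a torus that commutes with all translations is a translation. Parametrize this torus by $\Xi_0$, with $\Xi_0(0)$ the initial point, and put $\Xi_l=\Psi^l\circ\Xi_0$.

**Part (c).** Along an orbit of a torus translation, the averages of a continuous function converge to its Haar average over the orbit closure. So the averages of $\Pi_{L_t}$ and $\Pi_{R_t}$ converge to symmetric matrices $\bar\Pi_L$ and $\bar\Pi_R$. Equation (2) gives

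$$(L_t+L_{t+1})R_t^\top=2Y\Pi_{R_t},\qquad L_{t+1}(R_t+R_{t+1})^\top=2\Pi_{L_{t+1}}Y.$$

The sums of the two left sides over $t<T$ differ by a bounded term. The limit in (c) therefore exists and equals both $Y\bar\Pi_R$ and $\bar\Pi_LY$.

It follows that the limit is $UCV^\top$ for a matrix $C$ such that $\Sigma^{-1}C$ and $C\Sigma^{-1}$ are both symmetric. These symmetries give $(\sigma_i^2-\sigma_l^2)C_{il}=0$. So $C$ is diagonal, with $C_{ii}=w_i\sigma_i$ and $w_i=v_i^\top\bar\Pi_Rv_i$.

We have $w_i<1$ because $V^\top\Pi_RV=Q(Q^\top Q+N)^{-1}Q^\top\prec I$. We have $w_i>0$ whenever row $i$ of the initial $Q$ is nonzero, because the initial point lies in the support of the limiting measure.

**Part (d).** The count of independent laws was established above. For completeness of the list we use the classical nonresonance argument at the fixed point $P=Q=0$.

The linearization of $\Psi$ acts on each pair $(P_{ij},Q_{ij})$ by

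$$\begin{pmatrix}1&-\tau\\\tau&1-\tau^2\end{pmatrix},\qquad\tau=2\sigma_i/\nu_j.$$

Its eigenvalues are $e^{\pm2\mathrm i\vartheta_{ij}}$, where $\sin\vartheta_{ij}=\sigma_i/\nu_j$ and $\vartheta_{ij}$ may be complex. They are distinct when $\nu_j\ne\sigma_i$. In that case $h_{ij}$ is a nonzero multiple of the product of the two eigencoordinates.

On any box where $\nu_j\ne\sigma_i$ for all $i,j$,

$$\frac{\partial\vartheta_{ij}}{\partial\nu_j}=\pm\frac{\sigma_i}{\nu_j\sqrt{\nu_j^2-\sigma_i^2}}.$$

For fixed $j$ these functions are linearly independent, since only the $i$-th blows up under continuation to $\nu_j=\sigma_i$. So every nontrivial integer combination of the $\vartheta_{ij}$ is a nonconstant analytic function. For almost every $(\nu_1,\dots,\nu_r)$, no such combination lies in $\pi\mathbb Z$. Every polynomial invariant under the linearization is then a polynomial in the $h_{ij}$.

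Let $\Theta$ be an analytic conserved quantity. Its lowest homogeneous Taylor term is invariant under the linearization, so it is a polynomial in the $h_{ij}$. Subtract the same polynomial in the $I_{ij}$ and repeat. This shows that $\Theta$ agrees with a polynomial in the $I_{ij}$ to any prescribed order.

Hence the analytic form $d\Theta\wedge\bigwedge dI_{ij}$ vanishes near the origin. There the $dI_{ij}$ and the $dF_l$ generically span the same space. By analyticity, $d\Theta\wedge dF_1\wedge\dots\wedge dF_d=0$ on all of $\mathcal M_B$. ∎

## D Proof of the spectral cutoff

Use the coordinates of Section 4.2. The Gram matrices of $(I-UU^\top)L_0$ and $(I-VV^\top)R_0$ tend to $\nu I$ in probability. Hence $N\to\nu I$, the normalizing matrix $K$ and its inverse are bounded in probability, and initially $\|(P,Q)\|=O_{\mathbb P}(n^{-1/2})$.

**Part (a).** Let $\ell$ be the number of $\sigma_i\ge\nu$. Let $E=Y-LR^\top$, a square matrix of size $r+r_\star$ in these coordinates, and put

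$$s=\sum_{i=\ell+1}^{r_\star}\sigma_{i+r}(E)^2.$$

This quantity is conserved by Theorem 4(a).

Near $(P,Q,N)=(0,0,\nu I)$, the eigenvalues of $E^\top E$ that enter $s$ are separated from the others, so $s$ is analytic. It is even in $(P,Q)$, by conjugation with $\operatorname{diag}(I,-I)$. At $P=Q=0$ it equals $\sum_{i>\ell}\sigma_i^2$. Hence

$$s=\sum_{i>\ell}\sigma_i^2+O_{\mathbb P}(1/n).$$

At any time, $E(I-\Pi_R)=Y(I-\Pi_R)$ and $\operatorname{rank}(E\Pi_R)\le r$. Weyl's inequality gives $\sigma_{i+r}(E)\le\sigma_i(Y(I-\Pi_R))$. Apply Ky Fan's minimum principle to the Gram matrix of the first $r_\star$ rows of $Y(I-\Pi_R)$, the other rows being zero. This gives

$$s\le\sum_{i>\ell}\sigma_i^2\left(1-\|\Pi_{R_t}v_i\|^2\right).$$

Thus $\sum_{i>\ell}\sigma_i^2\|\Pi_{R_t}v_i\|^2=O_{\mathbb P}(1/n)$, uniformly in $t$. Transposition gives the bound for $L_t$.

**Part (b).** Let $y_k$ be the first row of $Z_k$. It is bounded, because the loss is conserved and proper. By (2),

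$$y_{k+1}+y_{k-1}=2\sigma_1y_kH_k^{-1}.$$

Suppose $\limsup\|H_k\|<\sigma_1$. Then for some $\epsilon>0$ and all large $k$,

$$\|y_{k+1}\|+\|y_{k-1}\|\ge(2+\epsilon)\|y_k\|.$$

The sequence $\|y_k\|$ is then bounded and eventually convex, so it converges. The inequality forces its limit to be 0.

On the other hand, $\Psi$ preserves volume and the compact sublevel sets of $f$. By Poincaré's recurrence theorem, almost every $(P,Q)$ is recurrent. Conditionally on the corner parts of the factors, the initial $(P,Q)$ has a density, and $y_0\neq0$ almost surely. Hence $y_k\not\to0$, and so $\limsup\|H_k\|\ge\sigma_1$ almost surely.

Finally, for $H=Q^\top Q+N$, testing with a top eigenvector of $H$ gives

$$\|\Pi_RV\|^2=\max_{x\ne0}\frac{\|Qx\|^2}{x^\top Hx}\ge1-\frac{\|N\|}{\|H\|}.$$

The same holds for $L$. Since $\|N\|\to\nu$ in probability, part (b) follows. ∎
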